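# Dual-Loop Iteration for Robust Mean Field Social Control: Exact Thresholds for Warm Starts and Intermediate Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dual-loop iteration of Xu, Chen, Wang, Wu and Shen for the indefinite stochastic algebraic Riccati equation of robust mean field social control. That algorithm computes a new stabilizer before every inner loop, and its analysis does not certify the intermediate gains. We determine how far these two points can be improved, assuming stabilizability, exact detectability and exact inner loops. Let $n$ be the state dimension, $\gamma$ the prescribed attenuation level and $\gamma_*$ the minimum level of one agent. First, if $\gamma>\sqrt2\,n\gamma_*$, every outer-loop gain stabilizes the agents and is an admissible start for the next inner loop. Second, if $\gamma>2n\gamma_*$, every outer-loop gain already attains the level $\gamma$. Both results allow state- and control-dependent noise, and neither factor can be lowered for any $n$. Finally, for $n\ge13$ and every $\rho<\sqrt2\lfloor n/13\rfloor$, we construct agents with $\gamma>\rho\gamma_*$ that are unstable under the second gain, with no disturbance acting.

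**Index Terms:** Robust mean field social control, indefinite SARE, policy iteration, warm start, lower bounds.

## I. Introduction

In linear quadratic robust mean field social control, a large population minimizes a common cost against adversarial disturbances. Under multiplicative noise, the feedback gain of each agent comes from a stochastic algebraic Riccati equation (SARE) whose quadratic term is indefinite [1].

A standard approach replaces such an equation by a sequence of equations with definite quadratic terms. Lanzon, Feng, Anderson and Rotkowitz [2] introduced this recursion for deterministic systems, and Vrabie and Lewis [3] turned it into a learning scheme with two loops. Stochastic versions are due to Dragan and Ivanov [4] and, for general zero-sum games, Wang [5]. Xu, Chen, Wang, Wu and Shen [1] solve each definite equation by policy iteration. They establish linear convergence and robustness to small errors, and give a data-driven implementation.

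In these methods the outer loop updates the disturbance. Each control gain is therefore known to be stabilizing only together with the disturbance gain that it answers. When the outer loop updates the controller, Zhang, Hu and Başar [6] show that the attenuation constraint is preserved, but the initial controller must already satisfy it. Loss of stability under alternating updates is exhibited in [7], and divergence of a single-loop gradient scheme in [8]. A stabilizer can also be learned in a separate phase [9]. To our knowledge, no earlier result determines when the gains of the recursion in [1]–[5] can be reused or applied.

### A. Motivation and contributions

Algorithm 1 of [1] solves a linear matrix inequality (LMI) at every outer step to initialize the inner loop. This is the step of the data-driven method that needs a model or an auxiliary learning procedure. One would prefer to start from the gain just computed. Also, the algorithm stops after finitely many steps, so the agents receive an intermediate gain. We ask how large $\gamma/\gamma_*$ must be to justify each practice for all plants with $n$ states.

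The contributions are as follows.

1. The exact threshold for all warm starts to be admissible is $\sqrt2\,n$.
2. The exact threshold for all iterates to attain the level $\gamma$ is $2n$.
3. The threshold for all iterates to be stabilizing lies between $\sqrt2\lfloor n/13\rfloor$ and $\sqrt2\,n$.

The first gain is the linear quadratic regulator. Without noise, the factor $2n$ for that single gain follows from Nehari's theorem and the bound of the $H_\infty$ norm by twice the sum of the Hankel singular values [10]. Widely separated real poles, which our examples use, are the classical extremal case of that bound.

Two difficulties remain. With multiplicative noise the $L_2$ gain is not the norm of a transfer function, and later iterates must be controlled with no loss in the constant. We address both by attaching a polygon with $n$ sides to each closed-loop trajectory. The construction extrapolates along a pencil of quadratic forms, an idea used by Culiuc and Treil [11], who credit it to Nazarov. It then removes poles by the chord argument that Cassels [12] used for sums of squares.

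### B. Organization and notations

Section II states the problem. Section III constructs the polygon. Section IV proves the upper bounds and Section V the lower bounds. Section VI gives a numerical example, and Section VII concludes. Three longer proofs are in the appendices.

For a vector or matrix $Y$, we write $|Y|_Z^2=Y^\top ZY$ and $|Y|^2=Y^\top Y$. For random vectors, $\langle y,z\rangle=\mathbb E[y^\top z]$ and $\|y\|^2=\langle y,y\rangle$. For a sequence, $\delta y_j=y_j-y_{j-1}$. Superscripts on $P,K,L$ are iteration indices.

## II. Problem formulation

Each agent in [1] follows a copy of
$$dx=(Ax+Bu+Gv)\,dt+(Cx+Du)\,dw,\qquad x\in\mathbb R^n,\tag{1}$$
driven by its own scalar Brownian motion. The social cost is
$$\sum_{i=1}^N\mathbb E\int_0^\infty\big(|x_i-\Gamma x_{(N)}|_Q^2+|u_i|_R^2-\gamma^2|v_i|^2\big)dt,$$
where $Q\ge0$, $R>0$ and $x_{(N)}$ is the population average. The feedback gain depends only on $\gamma$ and the *plant* $(A,B,G,C,D,Q,R)$. Define
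$$\mathscr L_{[K,L]}(Z)=(A-BK+GL)^\top Z+Z(A-BK+GL)+|C-DK|_Z^2.\tag{2}$$
Let $\mathcal Z(L)$ be the set of $K$ for which this operator has its spectrum in the open left half-plane. Equivalently, $u=-Kx$, $v=Lx$ make (1) mean-square stable.

**Assumption 1.** The plant is stabilizable, that is, $\mathcal Z(0)\neq\emptyset$. It is also exactly detectable: every solution of (1) with $u=v=0$ and $Qx\equiv0$ tends to zero in mean square.

Put $c(x,u)=|x|_Q^2+|u|_R^2$ and
$$\mathscr D_Z(x,u,v)=2x^\top Z(Ax+Bu+Gv)+|Cx+Du|_Z^2.$$
For $Z\ge0$, let $R_Z=R+D^\top ZD$ and
$$\mathscr K(Z)=R_Z^{-1}(B^\top Z+D^\top ZC),\qquad \mathscr R(Z)=A^\top Z+ZA+C^\top ZC+Q-|\mathscr K(Z)|_{R_Z}^2.$$
Completing the square gives
$$\mathscr D_Z+c=|u+\mathscr K(Z)x|_{R_Z}^2+x^\top\mathscr R(Z)x+2v^\top G^\top Zx.\tag{3}$$
The indefinite SARE is
$$\mathscr R(P)+\gamma^{-2}|G^\top P|^2=0.\tag{4}$$
The outer loop of [1] starts from $L^0=0$ and determines $P^k\ge0$, $K^k$ and $L^k$ by
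$$\begin{gathered}\mathscr L_{[K^k,L^{k-1}]}(P^k)+Q-\gamma^2|L^{k-1}|^2+|K^k|_R^2=0,\\ K^k=\mathscr K(P^k)\in\mathcal Z(L^{k-1}),\qquad L^k=\gamma^{-2}G^\top P^k.\end{gathered}\tag{5}$$
We assume that (5) is solved exactly. The inner loop for step $k+1$ needs an initial gain in $\mathcal Z(L^k)$.

For $K\in\mathcal Z(0)$, let $\gamma(K)$ be the least nonnegative number such that
$$\mathbb E\int_0^\infty c(x,-Kx)\,dt\le\gamma(K)^2\,\mathbb E\int_0^\infty|v|^2dt$$
for $x(0)=0$ and all square-integrable adapted $v$. The minimum attenuation level is $\gamma_*=\inf_{K\in\mathcal Z(0)}\gamma(K)$.

**Definition 1.** Consider the following properties of (5):

- (w) warm starts are admissible: $K^k\in\mathcal Z(L^k)$ for all $k\ge1$;
- (s) the gains are stabilizing: $K^k\in\mathcal Z(0)$ for all $k\ge1$;
- (a) the gains attain the level: (s) holds and $\gamma(K^k)\le\gamma$ for all $k\ge1$.

The threshold $\rho_n^{\rm w}$ is the infimum of all $\rho\ge1$ such that (w) holds for every $n$-state plant satisfying Assumption 1 and every $\gamma>\rho\gamma_*$. The thresholds $\rho_n^{\rm s}$ and $\rho_n^{\rm a}$ are defined likewise.

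Replacing $G$ by $G/\gamma$ and $L^k$ by $\gamma L^k$, we take $\gamma=1$ in all lemmas and proofs.

## III. A polygon attached to each outer-loop iterate

### A. Useful concepts and results

We use three known results.

**Proposition 1** ([13, Ch. 3]). If $K\in\mathcal Z(L)$, then $-\mathscr L_{[K,L]}^{-1}$ preserves positive semidefiniteness and positive definiteness. If $K\notin\mathcal Z(L)$, then the adjoint satisfies $\mathscr L^*_{[K,L]}(\Sigma)=\nu\Sigma$ for some $\nu\ge0$ and some nonzero $\Sigma\ge0$. In particular, $Z\ge0$ and $\mathscr L_{[K,L]}(Z)<0$ imply $K\in\mathcal Z(L)$.

**Proposition 2** ([14, Theorem 4.1]). Under Assumption 1, $\mathscr R(P)=0$ has a unique solution $P\ge0$ with $\mathscr K(P)\in\mathcal Z(0)$.

**Proposition 3** (bounded real lemma [15]). Let $\theta>0$. Then $K\in\mathcal Z(0)$ and $\gamma(K)<\theta$ if and only if some $X>0$ satisfies
$$\mathscr L_{[K,0]}(X)+Q+|K|_R^2+\theta^{-2}|G^\top X|^2<0.\tag{6}$$

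Call $Z\ge0$ an *$s$-supersolution* if $\mathscr R(Z)+s|G^\top Z|^2\le0$, and a *strict* one if this matrix is negative definite. By (3), $X\ge0$ is a strict $\theta^{-2}$-supersolution exactly when (6) holds for some $K$. Also by (3), the first line of (5) reads
$$\mathscr R(P^k)+|L^k|^2=|L^k-L^{k-1}|^2.\tag{7}$$
Define the $k$-th *shifted plant* as
$$\big(A-BK^k+GL^k,\ B,\ G,\ C-DK^k,\ D,\ |L^k-L^{k-1}|^2,\ R_{P^k}\big).\tag{8}$$
The next lemma is the monotonicity argument of [1], [2], in the form we need.

**Lemma 1.** Suppose Assumption 1 holds and $\gamma_*<1$.

1. The iterates exist and increase to a solution $P^\infty$ of (4).
2. If $K$ and $X\ge0$ satisfy (6) with some $\theta\le1$, then $P^\infty\le X$ and $K\in\mathcal Z(L^k)$ for all $k$.
3. The plant (8) satisfies Assumption 1, and its $j$-th iterate is $P^{k+j}-P^k$.

*Proof:* Fix $K,X$ as in 2). Suppose $P^k$ exists and $K\in\mathcal Z(L^{k-1})$, which is true for $k=1$. For every $L$, (6), (3) and (7) give
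$$\begin{aligned}\mathscr L_{[K,L]}(X)+Q+|K|_R^2-|L|^2&<0,\\ \mathscr L_{[K,L]}(P^k)+Q+|K|_R^2-|L|^2&\ge|L^k-L^{k-1}|^2-|L^k-L|^2.\end{aligned}$$
Hence $\mathscr L_{[K,L]}(X-P^k)<0$ for $L=L^{k-1}$ and for $L=L^k$. The first choice gives $P^k\le X$. The second then gives $K\in\mathcal Z(L^k)$.

Thus $K-K^k$ stabilizes (8). An unobserved free solution of (8) is a solution of the stable loop $(K^k,L^{k-1})$, so (8) is exactly detectable.

Let $\mathscr R_k,\mathscr K_k$ be the maps $\mathscr R,\mathscr K$ of (8). For $E\ge0$, add $\mathscr D_E$ to (3) with $Z=P^k$ and minimize over $u$. This gives
$$\mathscr R(P^k+E)+|G^\top(P^k+E)|^2=\mathscr R_k(E)+|G^\top E|^2,\qquad \mathscr K(P^k+E)=K^k+\mathscr K_k(E).$$
So (7) at index $k+j$ is (7) for the shifted plant at index $j$, with the same closed loop. Proposition 2 for (8) yields $P^{k+1}\ge P^k$. Induction and a passage to the limit in (7) finish the proof. $\square$

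For $Z_1,Z_2\ge0$ and $0<\omega<1$, the harmonic mean $Z=H_\omega(Z_1,Z_2)$ is the weighted parallel sum [16] defined by
$$|x|_Z^2=\min\big\{(1-\omega)|x_1|_{Z_1}^2+\omega|x_2|_{Z_2}^2:\ (1-\omega)x_1+\omega x_2=x\big\}.\tag{9}$$
A decomposition is minimizing exactly when $Z_1x_1=Z_2x_2$, and this vector then equals $Zx$. Moreover $Z\le Z_1/(1-\omega)$, and $Z\ge P$ whenever $Z_1,Z_2\ge P\ge0$.

**Lemma 2.** For a minimizing decomposition in (9),
$$x^\top\mathscr R(Z)x\le(1-\omega)x_1^\top\mathscr R(Z_1)x_1+\omega x_2^\top\mathscr R(Z_2)x_2.\tag{10}$$
If $Z_i$ is an $s_i$-supersolution, then $Z$ is a $((1-\omega)s_1+\omega s_2)$-supersolution, strict if both are strict. If Assumption 1 holds and $\gamma_*<\theta<1$, then
$$P^1\ge(1-\theta^2)P^\infty.\tag{11}$$

*Proof:* Put $u_i=-\mathscr K(Z_i)x_i$ and $u=(1-\omega)u_1+\omega u_2$. Then $x^\top\mathscr R(Z)x\le\mathscr D_Z(x,u,0)+c(x,u)$. The drift term splits exactly, because $Zx=Z_ix_i$. The noise term is bounded by (9), and $c$ is convex. This proves (10). The second claim follows from $G^\top Zx=G^\top Z_ix_i$.

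For (11), let $X$ satisfy (6) and let $\mathscr L_{[K^1,0]}(V)=-I$. For $\epsilon>0$, $P^1+\epsilon V$ is a strict $0$-supersolution. Hence $H_{\theta^2}(P^1+\epsilon V,X)$ is a strict $1$-supersolution. By Lemma 1 it dominates $P^\infty$, and it is at most $(P^1+\epsilon V)/(1-\theta^2)$. Let $\epsilon\to0$. $\square$

The following notion treats attenuation and stability together.

**Definition 2.** A *test tuple* consists of square-integrable random vectors $x,u,v$ and a matrix $M\ge0$ such that
$$\mathbb E\,\mathscr D_Z(x,u,v)=\operatorname{Tr}(ZM)\quad\text{for all symmetric }Z.\tag{12}$$

There are two sources of test tuples.

- (T1) Sample a solution of (1) with $x(0)=0$ at an independent uniform time in $[0,T]$. Itô's formula gives (12) with $M=T^{-1}\mathbb E[x(T)x(T)^\top]$.
- (T2) If $K\notin\mathcal Z(L)$, take $\Sigma,\nu$ from Proposition 1. Let $\mathbb E[xx^\top]=\Sigma$, $u=-Kx$, $v=Lx$ and $M=\nu\Sigma$.

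### B. Construction of the polygon

The algebraic tool is the following lemma, proved in Appendix A.

**Lemma 3.** Let $F$ be a polynomial of degree at most two on a Euclidean space with norm $|\cdot|$, and let $F_2$ be its quadratic part. Let $\lambda>0$ and
$$y(t)=\sum_{i=1}^n\frac{y^{(i)}}{1+t\lambda_i},\qquad 0\le\lambda_i\le\lambda.$$
Suppose $F(y(t))\ge t|y(t)|^2$ for all $t\ge0$. Then there are points $y_0=0,y_1,\dots,y_n=y(0)$ with $F(y_j)\ge0$ and
$$\lambda^{-1}|\delta y_j|^2+F_2(\delta y_j)\le\Big(\sqrt{F(y_{j-1})}+\sqrt{F(y_j)}\Big)^2.\tag{13}$$

**Lemma 4.** Suppose Assumption 1 holds and $\gamma_*<\theta<1$. Let $k\ge1$ and $P^k\ge(1-d)P^\infty$ with $0\le d<1$. Let
$$\sigma>\frac d{1-d},\qquad e=\frac{d(1-\theta^2)}{\theta^2(1-d)}.$$
For every test tuple there are square-integrable random vectors $g_j,r_j$ and numbers $b_j\ge0$, $0\le j\le n$, with end values
$$g_0=r_0=0,\qquad b_0^2=\mathbb Ec+\operatorname{Tr}(P^kM),$$
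$$g_n=L^kx,\qquad r_n=(L^k-L^{k-1})x,\qquad b_n^2=\mathbb E|u+K^kx|^2_{R_{P^k}},$$
such that
$$b_j^2=b_0^2-2\langle v,g_j\rangle+\|g_j\|^2-\|r_j\|^2,\tag{14}$$
$$\sigma\|\delta g_j\|^2+\|\delta r_j\|^2\le(\sigma+e)\theta^2(b_{j-1}+b_j)^2.\tag{15}$$
If $k=1$, one can take $g_j=r_j$ for all $j$.

*Proof:* Write $P=P^k$ and let $X$ satisfy (6). Put
$$a=\sigma(1-d)-d>0,\qquad \omega=\frac{a\theta^2}{1+a\theta^2},\qquad X'=H_\omega(P^\infty,X).$$
By Lemmas 1 and 2, $X'$ is an $s$-supersolution and $(1-\lambda)X'\le P\le X'$, where
$$s=1-\omega+\omega\theta^{-2}>1,\qquad 1-\lambda=(1-\omega)(1-d).$$
Choose a basis in which both quadratic forms are diagonal. Then $P=X'(I-\Lambda)$, where $\Lambda$ is diagonal with entries in $[0,\lambda]$. For $t\ge0$, set
$$Z_t=P(I+t\Lambda)^{-1},\qquad x_t=(I+t\Lambda)^{-1}x,\qquad x_t'=(I-\Lambda)x_t,$$
$$g(t)=L^kx_t,\qquad r(t)=(L^k-L^{k-1})x_t.$$
For every value of $x$ we have $Z_tx=Px_t=X'x_t'$ and $x_t=(x+tx_t')/(1+t)$. Thus $P=H_{t/(1+t)}(Z_t,X')$ for $t>0$. By (10) and (7),
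$$\begin{aligned}x^\top\mathscr R(Z_t)x&\ge(1+t)x_t^\top\mathscr R(P)x_t-t\,x_t'^\top\mathscr R(X')x_t'\\&\ge(1+t)\big(|r(t)|^2-|g(t)|^2\big)+ts|g(t)|^2.\end{aligned}$$
This also holds at $t=0$.

Define $F(g,r)=b_0^2-2\langle v,g\rangle+\|g\|^2-\|r\|^2$. Take expectations in (3) with $Z=Z_t$, and use (12) and $Z_t\le P$. The result is
$$F(g(t),r(t))\ge t\big((s-1)\|g(t)\|^2+\|r(t)\|^2\big).$$
At $t=0$, (3) and (7) give $F(g(0),r(0))=\mathbb E|u+K^kx|_{R_P}^2$.

Apply Lemma 3 in the span of the values of $(g(t),r(t))$, with squared norm $(s-1)\|g\|^2+\|r\|^2$. With $b_j=F(g_j,r_j)^{1/2}$ we obtain (14) and
$$(s-1+\lambda)\|\delta g_j\|^2+(1-\lambda)\|\delta r_j\|^2\le\lambda(b_{j-1}+b_j)^2.$$
This is (15), because
$$\frac s{1-\lambda}=\frac{1+a}{1-d}=1+\sigma,\qquad \frac\lambda{1-\lambda}=\frac{a\theta^2+d}{1-d}=(\sigma+e)\theta^2.$$
For $k=1$, the span lies in $\{g=r\}$. $\square$

Inequality (11) allows $d=\theta^2$, hence $e=1$, for every $k$. The exact constants need a smaller $e$ for $k\ge2$. The polygon of the first iterate provides it.

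**Lemma 5.** Suppose Assumption 1 holds and $\gamma_*<\theta<1$. For $k=1$, every test tuple satisfies
$$b_0\le b_n+2n\theta\|v\|,\qquad \|L^1x\|\le2n\theta\min(b_0,b_n)+2n^2\theta^2\|v\|.\tag{16}$$
For $k\ge2$, Lemma 4 applies with some $d\le\theta^2$ for which
$$e=1-\frac1{\kappa^2+\theta^2},\qquad \kappa=1+2n(n+1)\theta^2.\tag{17}$$

*Proof:* For $k=1$, take $d=\theta^2$ and $g_j=r_j$. Then (15) gives $\|\delta g_j\|\le\theta(b_{j-1}+b_j)$, and (14) gives $b_j^2-b_{j-1}^2=-2\langle v,\delta g_j\rangle$. Hence $|\delta b_j|\le2\theta\|v\|$. Summing from either end proves (16).

Now let $K,X$ satisfy (6). By Lemma 1, $K-K^1$ stabilizes the first shifted plant. Drive this closed loop from zero by a disturbance $v'$. Its state solves (1) with $u=-Kx$ and $v=v'+L^1x$. For the tuple (T1), inequality (6) and $P^1\le X$ give
$$b_0^2\le\mathbb Ec+\operatorname{Tr}(XM)\le\theta^2\|v\|^2.$$
Hence $\|v'\|\le\kappa\|v\|$ by (16). By (14), the mean running cost of the shifted plant is
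$$\|L^1x\|^2+b_n^2=\|v'\|^2-\|v\|^2+b_0^2\le\epsilon\|v'\|^2,\qquad \epsilon=1-\frac{1-\theta^2}{\kappa^2}.$$
Since $T$ is arbitrary, the minimum level of the shifted plant is at most $\sqrt\epsilon$. Applying (11) to both plants gives
$$P^\infty-P^k\le P^\infty-P^2\le\epsilon(P^\infty-P^1)\le\epsilon\theta^2P^\infty,\qquad k\ge2.$$
The choice $d=\epsilon\theta^2$ yields (17). $\square$

## IV. Admissibility and attenuation of all iterates

The stability result needs a weighted inequality, proved in Appendix B.

**Lemma 6.** Let $\phi=\pi/(2n)$, $\sigma=1/(1+2\cos\phi)$ and $c_j=\cos((j-\frac12)\phi)$. Let $h_0,\dots,h_n$ lie in a real Hilbert space, with $\langle h_0,h_n\rangle\le0$. Let $\varrho_0=0,\varrho_1,\dots,\varrho_n$ be real, and let $b_j\ge0$ satisfy
$$b_j^2=\|h_j\|^2-\|h_n\|^2+\varrho_n^2-\varrho_j^2.$$
Then
$$\sum_{j=1}^n\frac{\sigma\|\delta h_j\|^2+(\delta\varrho_j)^2}{c_j^2}\ \ge\ \tan^2\frac\phi2\,\sum_{j=1}^n\frac{(b_{j-1}+b_j)^2}{c_j^2}.\tag{18}$$

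**Theorem 1.** Suppose Assumption 1 holds and $\gamma>\sqrt2\,n\gamma_*$. Then $K^k\in\mathcal Z(\eta L^k)$ for all $k\ge1$ and all $\eta\in[0,1]$. In particular, (w) and (s) hold.

*Proof:* Choose $\theta$ with $\gamma_*<\theta<1/(\sqrt2n)$. Suppose $K^k\notin\mathcal Z(\eta L^k)$, and take the tuple (T2). Then $b_n=0$ and $v=\eta L^kx$.

It suffices to show that $L^kx=L^{k-1}x=0$ almost surely. Indeed, this gives $\mathscr L^*_{[K^k,L^{k-1}]}(\Sigma)=\nu\Sigma$, which contradicts $K^k\in\mathcal Z(L^{k-1})$.

For $k=1$, (16) gives $\|L^1x\|\le2n^2\theta^2\|L^1x\|$. Hence $L^1x=0$.

For $k\ge2$, take $\sigma$ from Lemma 6 and $d,e$ from Lemma 5. The condition $\sigma>d/(1-d)$ holds: for $n=1$ we have $\sigma=1$ and $d<1/2$, and for $n\ge2$ we have $\sigma>1/3$ and $d<1/8$. We claim that
$$(\sigma+e)\theta^2<\tan^2(\phi/2).\tag{19}$$
It is enough to check $\sigma+e\le2n^2\tan^2(\pi/(4n))$, using $\kappa\le2+1/n$ in (17).

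- For $n=1$, $\sigma+e\le2$.
- For $n=2$, $\sigma+e\le\sqrt2-1+\frac{43}{51}<1.26<8\tan^2\frac\pi8$.
- For $n\ge3$, $\sigma+e\le\frac1{1+\sqrt3}+\frac9{11}<1.19<\frac{\pi^2}8\le2n^2\tan^2\frac\pi{4n}$.

Set $h_j=v-g_j$ and $\varrho_j=\|r_j\|$. Then $\langle h_0,h_n\rangle=\eta(\eta-1)\|L^kx\|^2\le0$. By (14) and $b_n=0$, Lemma 6 applies. Since $|\delta\varrho_j|\le\|\delta r_j\|$, inequalities (15), (18) and (19) force all $b_j$ to vanish. Then (15) gives $g_n=r_n=0$, as required. $\square$

**Theorem 2.** Suppose Assumption 1 holds and $\gamma>2n\gamma_*$. Then $K^k\in\mathcal Z(0)$ and $\gamma(K^k)\le\gamma$ for all $k\ge1$.

*Proof:* Stability follows from Theorem 1. Choose $\theta$ with $\gamma_*<\theta<1/(2n)$. It suffices to prove $b_0\le\|v\|$ for every tuple (T1) with $u=-K^kx$. Such a tuple has $b_n=0$, so the case $k=1$ follows from (16).

Let $k\ge2$ and suppose $b_0>\|v\|$. In Lemma 5 we have $d<1/4$, $\kappa\le2$ and $e\le13/17$. We may therefore take $\sigma=1/2$. Put
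$$H_j=\big(b_0^2-\|v\|^2+\|v-g_j\|^2\big)^{1/2},\qquad \varrho_j=\|r_j\|.$$
By (14), (15) and the triangle inequality,
$$b_j^2=H_j^2-\varrho_j^2,\qquad \tfrac12(\delta H_j)^2+(\delta\varrho_j)^2\le\tfrac{43}{34}\theta^2(b_{j-1}+b_j)^2.$$

Let $m$ be the first index with $b_m=0$. Define $\xi_j=b_j/(H_j+\varrho_j)$ for $j<m$, and $\xi_m=0$. Then $\xi_0=1$, and for $j\le m$,
$$0\le\xi_j\le1,\qquad b_j=\xi_j(H_j+\varrho_j),\qquad \xi_jb_j=H_j-\varrho_j.$$
Fix $1\le j\le m$ and write $p=\xi_{j-1}\xi_j$. These identities give
$$(b_{j-1}+b_j)\,\delta\xi_j=(1-p)\,\delta H_j-(1+p)\,\delta\varrho_j.$$
We have $2(1-p)^2+(1+p)^2\le3+p^4$, since the difference is $p(p-1)^2(p+2)$. The Cauchy–Schwarz inequality now yields
$$|\delta\xi_j|\Big(1-\frac{p^4}6\Big)\le\frac{|\delta\xi_j|}{\sqrt{1+p^4/3}}\le\theta\sqrt{\frac{129}{34}}.$$

Let $\Phi(\xi)=\xi-\xi^9/54$. The inequality of arithmetic and geometric means gives $9p^4\le\sum_{i=0}^8\xi_j^i\xi_{j-1}^{8-i}\le9$. Hence $|\Phi(\xi_j)-\Phi(\xi_{j-1})|\le|\delta\xi_j|(1-p^4/6)$. Summing over $j$,
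$$\frac{53}{54}\le n\theta\sqrt{\frac{129}{34}}<\sqrt{\frac{129}{136}}.$$
This is impossible, since $(53/54)^2>0.96$ and $129/136<0.95$. $\square$

**Remark 1.** Under Theorem 1, the inner loop at step $k+1$ can start from $K^k$. Only the first inner loop then needs an external stabilizer. Both theorems also apply to the second Riccati equation of [1], which gives the feedforward gain. That equation is (4) for a plant with $C=D=0$, and the hypotheses then refer to that plant.

**Remark 2.** Suppose $(I-\Gamma)^\top Q(I-\Gamma)\le Q$. Then $\sum_i|x_i-\Gamma x_{(N)}|_Q^2\le\sum_i|x_i|_Q^2$. Under Theorem 2 and with zero initial states, the strategies $u_i=-K^kx_i$ therefore satisfy the social $L_2$-gain condition of [1] for every $k$ and every $N$.

## V. Lower bounds

### A. A family of plants with separated time scales

Let $a_j=\varepsilon^j$ with small $\varepsilon>0$, and fix vectors $f_1,\dots,f_n$ of norm less than one. Consider
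$$\dot x_j=a_j\big(x_j+(-1)^{j-1}u+f_j^\top v\big),\quad 1\le j\le n,\qquad Q=0,\quad R=1,\quad\gamma=1.\tag{20}$$
Put $\tau_0=0$ and $\tau_j=2\sum_{i\le j}f_i$.

**Lemma 7.** If $\theta>\max_j|f_j|$, then $\gamma_*<\theta$ for small $\varepsilon$. The iterates (5) exist for small $\varepsilon$. The entries of $K^1$ and the columns of $L^1$ satisfy
$$K_j^1=2\prod_{i\ne j}\frac{a_i+a_j}{|a_i-a_j|}\ge2,\qquad \lim_{\varepsilon\to0}L_j^1=\tau_{j-1}+\tau_j.\tag{21}$$

*Proof:* Let $AY_B+Y_BA=BB^\top$ and $AY_G+Y_GA=GG^\top$. After congruence by $\operatorname{diag}(\sqrt{2/a_j})$, these matrices tend to $I$ and $\operatorname{diag}(|f_j|^2)$. Hence $Y=Y_B-\theta^{-2}Y_G-\epsilon I>0$ for small $\varepsilon$ and then small $\epsilon>0$. With $X=Y^{-1}$ and $K=B^\top X$, the left side of (6) is $-2\epsilon XAX<0$. Thus $\gamma_*<\theta$.

The matrix $P^1=Y_B^{-1}$ solves $\mathscr R(P^1)=0$, and $A-BK^1=-Y_BAY_B^{-1}$ is Hurwitz. The proof of Lemma 1 used Assumption 1 only to obtain $P^1$, so all iterates exist. Moreover,
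$$1+K^1(sI-A)^{-1}B=\prod_{i=1}^n\frac{s+a_i}{s-a_i}.\tag{22}$$
Comparing residues gives $K_j^1$, which tends to $2$. Finally, $P_{ij}^1=K_i^1K_j^1/(a_i+a_j)$, so
$$L_j^1=\sum_i\frac{a_i}{a_i+a_j}K_i^1K_j^1f_i\ \longrightarrow\ 4\sum_{i<j}f_i+2f_j.\qquad\square$$

**Remark 3.** The plant (20) is not detectable, but we may replace $Q=0$ by a small positive multiple of $I$. The derivative of each equation (5) with respect to $P^k$ is a stable operator (2). By the implicit function theorem, any finite number of iterates therefore vary continuously with $Q$. Inequality (6) and each failure below are strict, so they persist. The perturbed plant satisfies Assumption 1.

### B. Sharpness of the two constants

**Theorem 3.** Let $n\ge1$. There are $n$-state plants with $C=D=0$, $Q>0$ and scalar $u,v$ that satisfy Assumption 1 and have the following properties.

1. For each $1\le\rho<2n$, one such plant has $\gamma>\rho\gamma_*$ and $\gamma(K^1)>\gamma$.
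2. For each $1\le\rho<\sqrt2\,n$, one such plant has $\gamma>\rho\gamma_*$ and $K^1\notin\mathcal Z(L^1)$.

*Proof:* Take $f_j=f\in(0,1/\rho)$ in (20). Then $\gamma_*<1/\rho$ for small $\varepsilon$. Let $\bar x=-(A-BK^1)^{-1}G$ be the equilibrium for $v=1$, and let $\bar u=-K^1\bar x$. From $\bar x=-A^{-1}(B\bar u+G)$ and (22) at $s=0$,
$$(-1)^n\bar u=f\sum_jK_j^1\ge2nf.$$
Thus $\gamma(K^1)\ge2nf$. Choosing $f>1/(2n)$ proves 1).

At this equilibrium, (3) with $Z=P^1$ gives $L^1\bar x=\bar u^2/2$. Therefore
$$\det(-A+BK^1-GL^1)=\det(-A+BK^1)\,\big(1-\bar u^2/2\big).\tag{23}$$
For $f>1/(\sqrt2n)$ this is negative, so $A-BK^1+GL^1$ has a positive eigenvalue. This proves 2). In both cases, Remark 3 supplies $Q>0$. $\square$

### C. An iterate that fails to stabilize

The gain $K^1$ always stabilizes the agents. The next update can destroy this property, however large the ratio $\gamma/\gamma_*$ is required to be. The proof is in Appendix C.

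**Theorem 4.** Let $n\ge13$ and $1\le\rho<\sqrt2\lfloor n/13\rfloor$. There is an $n$-state plant satisfying Assumption 1, with $C=D=0$, $Q>0$, one control input and two disturbance inputs, such that $\gamma>\rho\gamma_*$ and $A-BK^2$ has a positive eigenvalue.

Theorems 1–4 give the thresholds of Definition 1.

**Corollary 1.** For every $n\ge1$,
$$\rho_n^{\rm w}=\sqrt2\,n,\qquad \rho_n^{\rm a}=2n,\qquad \sqrt2\,\lfloor n/13\rfloor\le\rho_n^{\rm s}\le\sqrt2\,n.$$
The same statements hold if only noise-free plants are admitted.

**Remark 4.** By (11), the plant of Theorem 4 satisfies $0\le P^\infty-P^k\le\rho^{-2}P^\infty$ for all $k\ge1$. So a relative value error of order $n^{-2}$ is compatible with instability. The rate and robustness theorems of [1] bound value errors. No tolerance on the relative value error that is uniform over all plants and dimensions can certify the corresponding gain.

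## VI. Numerical example

The failures in Theorem 3 already occur at a moderate separation of time scales. Take $C=D=0$, $Q=0$, $R=\gamma=1$ and
$$A=\begin{bmatrix}49&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}49\\-1\end{bmatrix},\qquad G=\frac38\begin{bmatrix}49\\1\end{bmatrix}.$$
In the notation of Lemma 7, $Y_G>0$ and
$$Y_B-4Y_G=\frac7{32}\begin{bmatrix}49&-7\\-7&1\end{bmatrix}\ge0.$$
Hence $\gamma\ge2\gamma_*$. The first outer step gives
$$K^1=\frac{25}{12}\begin{bmatrix}1&1\end{bmatrix},\qquad L^1=\frac{25}{384}\begin{bmatrix}13&37\end{bmatrix},\qquad \bar u=\frac{25}{16}.$$
So $\gamma(K^1)\ge25/16>\gamma$.

The matrix $A-BK^1$ has eigenvalues $-49$ and $-1$. By (23), $A-BK^1+GL^1$ has determinant $-49\cdot113/512$. Its eigenvalues are approximately $-33.86$ and $0.32$, so $K^1$ is not an admissible start for the second inner loop. Both failures persist for small $Q>0$.

## VII. Conclusion

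For the exact dual-loop iteration, the ratio $\gamma/\gamma_*$ that guarantees admissible warm starts for all $n$-state plants is $\sqrt2\,n$. The ratio that guarantees the prescribed attenuation at every iterate is $2n$. Multiplicative noise changes neither constant. Stability of the intermediate gains also requires a ratio linear in $n$. The exact constant for this last property remains open, as do quantitative versions for inexact inner loops.

## Appendix A. Proof of Lemma 3

If $y(\infty)\ne0$, then $t|y(t)|^2$ is unbounded while $F(y(t))$ is bounded. Hence $y(\infty)=0$. So $y$ has $m\le n$ simple poles $-a_i$, with $a_i\ge1/\lambda$. Let $\Pi(t)=\prod_i(t+a_i)$.

The polynomial $\Pi^2\,(F(y)-t|y|^2)$ has degree at most $2m$ and is nonnegative on $[0,\infty)$. By the Markov–Lukács theorem it equals $p_0^2+tp_1^2$, with $\deg p_0\le m$ and $\deg p_1\le m-1$.

For triples $U=(b,y,z)$ with $b,z$ real, define
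$$q_0(U)=b^2-F_2(y),\qquad q_1(U)=|y|^2+z^2,\qquad \Psi_t(U)=b^2-F(y)+tq_1(U).$$
Call a rational curve $U(t)$ *admissible* if it satisfies three conditions:

- $\Psi_t(U(t))\equiv0$;
- its poles are simple and lie in $(-\infty,-1/\lambda]$;
- $U(\infty)$ is finite and has the form $(b,0,0)$.

The curve $(p_0/\Pi,\,y,\,p_1/\Pi)$ is admissible. We show how to remove one pole from an admissible curve.

Write $U(t)=U_r(t)+W/(t+a)$, where $W\ne0$ and $U_r$ is regular at $-a$. The double pole of $\Psi_t(U(t))$ must cancel, so
$$q_0(W)=aq_1(W).\tag{24}$$
This implies $q_1(W)>0$, since $q_1(W)=0$ would force $W=0$. By (24),
$$\Psi_t(U_r(t)+\zeta W)=\Psi_t(U_r(t))+\zeta\,l(t)+\zeta^2(t+a)q_1(W).$$
Here $l$ is rational and bounded at infinity. Its poles are simple and are among those of $U_r$.

One root of this quadratic in $\zeta$ is $1/(t+a)$. The product and the sum of the roots give two expressions for the other:
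$$\tilde\zeta(t)=\frac{\Psi_t(U_r(t))}{q_1(W)}=-\frac1{t+a}\Big(1+\frac{l(t)}{q_1(W)}\Big).$$
The first shows that $\tilde\zeta$ is regular at $-a$. The second shows that its other poles are simple and that $\tilde\zeta(\infty)=0$. Thus $\tilde U=U_r+\tilde\zeta W$ is admissible and has fewer poles.

Both $U(0)$ and $\tilde U(0)$ satisfy $b^2=F(y)$. Their difference $(\delta b,\delta y,\delta z)$ is a multiple of $W$, so (24) gives
$$(\delta b)^2-F_2(\delta y)\ge a|\delta y|^2\ge\lambda^{-1}|\delta y|^2.$$
Since $|\delta b|$ is at most the sum of the two values of $\sqrt F$, this is (13).

After at most $m$ steps the curve is constant, and its $y$-component is zero. List the $y$-components at $t=0$ in reverse order, repeating a point if necessary. $\square$

## Appendix B. Proof of Lemma 6

Put $\beta_j=\cos j\phi$, $\mu_0=1/(2c_1^2)$ and $\mu_j=1/(c_jc_{j+1})$ for $1\le j<n$. Sums containing $\mu_j$ run over $0\le j<n$, and the others over $1\le j\le n$. We use
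$$\beta_{j-1}+\beta_j=2c_j\cos\tfrac\phi2,\qquad c_j+c_{j+1}=2\beta_j\cos\tfrac\phi2,\qquad c_j-c_{j+1}=2\sin j\phi\,\sin\tfrac\phi2.$$

*1) The terms in $b$.* By the Cauchy–Schwarz inequality,
$$(b_{j-1}+b_j)^2\le(\beta_{j-1}+\beta_j)\big(b_{j-1}^2/\beta_{j-1}+b_j^2/\beta_j\big).$$
For $j=n$ the last quotient is omitted, since $b_n=\beta_n=0$. Summing gives
$$\sum c_j^{-2}(b_{j-1}+b_j)^2\le4\cos^2\tfrac\phi2\sum\mu_jb_j^2.\tag{25}$$
Equality holds for $b=\beta$, which shows that $\sum\mu_j\beta_j^2=n$.

*2) The terms in $\varrho$.* With $\varrho_0=0$ and $\varrho_n$ fixed, consider the convex function
$$\sum c_j^{-2}(\delta\varrho_j)^2+4\sin^2\tfrac\phi2\sum\mu_j\varrho_j^2.$$
At $\varrho_j=\varrho_n\sin j\phi$ we have $\delta\varrho_j=2\varrho_nc_j\sin\frac\phi2$. The gradient vanishes there, by the formula for $c_j-c_{j+1}$. Since $\sum\mu_j\beta_j^2=n$, the minimum is $4\sin^2\frac\phi2\,\varrho_n^2\sum\mu_j$. Hence
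$$\sum c_j^{-2}(\delta\varrho_j)^2\ge4\sin^2\tfrac\phi2\sum\mu_j(\varrho_n^2-\varrho_j^2).\tag{26}$$

*3) The terms in $h$.* Let $\vartheta=4\sin\frac\phi2\sin\frac{3\phi}2$, so that $\sigma\vartheta=4\sin^2\frac\phi2$. By (25) and (26), it remains to show that
$$\mathcal Q(h)=\sum c_j^{-2}\|\delta h_j\|^2-\vartheta\sum\mu_j\big(\|h_j\|^2-\|h_n\|^2\big)\ge0.$$
Working in orthonormal coordinates, it suffices to prove $\mathcal Q(h)\ge-C_nh_0h_n$ for real sequences, with a constant $C_n\ge0$. For $n=1$ we have $\mathcal Q(h)=4h_1^2-4h_0h_1$. Let $n\ge2$, and define real $\psi_j,\psi_j'$ and complex $J_j$ by
$$\psi_j+\mathrm i\psi_j'=\mathrm e^{3\mathrm ij\phi}+(1+2\cos\phi)\mathrm e^{\mathrm ij\phi},\qquad J_j=\frac{\delta\psi_j+\mathrm i\,\delta\psi_j'}{c_j^2}=\frac{4\mathrm i\sin\frac{3\phi}2\,\mathrm e^{\mathrm i(2j-1)\phi}}{c_j}.$$
Direct substitution gives
$$J_j-J_{j+1}=\vartheta\mu_j(\psi_j+\mathrm i\psi_j'),\qquad 1\le j<n.\tag{27}$$

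The real part is $\psi_j=4c_jc_{j+1}\beta_j$. It is positive for $j<n$ and zero for $j=n$. Also $\operatorname{Re}J_1=-\vartheta\mu_0\psi_0$. If $h_n=0$, we use the elementary inequality
$$(\delta h_j)^2\ge\delta\psi_j\,\big(h_j^2/\psi_j-h_{j-1}^2/\psi_{j-1}\big),$$
with $h_n^2/\psi_n$ read as zero. Summation by parts and (27) then give $\mathcal Q(h)\ge0$.

The imaginary part has $\psi_0'=0$, $\psi_1'>0$ and $\psi_n'=2\cos\phi>0$. The identity $\mu_j\sin\phi=\tan((j+\frac12)\phi)-\tan((j-\frac12)\phi)$ for $j\ge1$ gives $\sum\mu_j=1/(2\sin^2\frac\phi2)$. Hence $\operatorname{Im}J_n=-\vartheta\psi_n'\sum\mu_j$. By summation by parts, the bilinear form of $\mathcal Q$ satisfies
$$\mathcal Q(h,\psi')=-h_0\psi_1'/c_1^2\quad\text{for every }h.$$
In particular $\mathcal Q(\psi')=0$. For general $h$, put $\tilde h=h-(h_n/\psi_n')\psi'$. Then $\tilde h_n=0$, and
$$\mathcal Q(h)=\mathcal Q(\tilde h)-C_nh_0h_n\ge-C_nh_0h_n,\qquad C_n=\frac{2\psi_1'}{c_1^2\psi_n'}.\qquad\square$$

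## Appendix C. Proof of Theorem 4

Let $m=\lfloor n/13\rfloor$. Let the points $z_0,\dots,z_n\in\mathbb R^2$ follow the path
$$(0,0)\to(3,0)\to(3,1)\to(-6,1)$$
in $13m$ steps of length $1/m$, and then stay at its end. In (20), take $f_j=\delta z_j/\sqrt2$, so that $\tau_j=\sqrt2z_j$. Since $|f_j|\le1/(\sqrt2m)<1/\rho$, Lemma 7 gives $\gamma_*<1/\rho$ for small $\varepsilon$.

Define
$$\Theta_j=I+\sum_{i\le j}(\tau_{i-1}+\tau_i)f_i^\top,\qquad \eta_j=\Theta_j^{-1}\tau_j,\qquad \varrho_j=\sqrt{1-|\eta_j|^2}.$$
The symmetric part of $\Theta_j$ is $I+\tau_j\tau_j^\top/2$. Hence $\det\Theta_j>0$ and
$$|\eta_j|^2=\eta_j^\top\tau_j-\tfrac12(\eta_j^\top\tau_j)^2\le\tfrac12.$$
In particular, $1/\sqrt2\le\varrho_j\le1$.

*1) The return difference between time scales.* Put
$$\hat A=A+GL^1,\qquad \xi(s)=(sI-\hat A)^{-1}B,\qquad V(s)=L^1\xi(s).$$
Let $\chi_0,\chi_1,\chi_2$ be the characteristic polynomials of $A$, $\hat A$ and $\hat A-BK^2$. Then $\Psi=\chi_2/\chi_1$ equals $1+K^2\xi$. Equation (5) for $k=2$ is $\hat A^\top P^2+P^2\hat A=|L^1|^2+|K^2|^2$. Multiplying by $\xi(-s)^\top$ and $\xi(s)$ gives the return difference identity
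$$\Psi(s)\Psi(-s)=1-V(-s)^\top V(s).\tag{28}$$

Say that a complex number $s=s(\varepsilon)$ lies in *gap $j$* if $|s|/a_j\to0$ and $|s|/a_{j+1}\to\infty$. For $j=0$ and $j=n$, only the meaningful condition is imposed. In gap $j$, the factor $a_i/(s-a_i)$ tends to $-1$ for $i\le j$ and to $0$ for $i>j$. We have
$$\xi_i=\frac{a_i}{s-a_i}\big((-1)^{i-1}+f_i^\top V\big),\qquad \frac{\chi_1}{\chi_0}=\det\big(I-L^1(sI-A)^{-1}G\big).$$
By (21) and the telescoping sum $\sum_{i\le j}(-1)^i(\tau_{i-1}+\tau_i)=(-1)^j\tau_j$, it follows that in gap $j$
$$V\to(-1)^j\eta_j,\qquad \frac{\chi_1}{\chi_0}\to\det\Theta_j,\qquad \frac{\chi_2(s)\chi_2(-s)}{\chi_0(s)\chi_0(-s)}\to(\varrho_j\det\Theta_j)^2.\tag{29}$$
The last limit uses (28).

These limits hold along every sequence in a gap. So there is a constant $c>1$ such that, for small $\varepsilon$, both ratios in (29) have positive real part on all circles $|s|=ca_i$ and $|s|=a_i/c$. By the argument principle, each of $\chi_1,\chi_2$ has exactly one root in each annulus $a_i/c<|s|<ca_i$. These roots are real, since the polynomials are real. Call them $\lambda_{1i}$ and $\lambda_{2i}$.

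At $s_j=\varepsilon^{j+1/2}$,
$$\frac{\chi_1(s_j)}{\chi_0(s_j)}=(1+o(1))\prod_{i\le j}\frac{\lambda_{1i}}{a_i},\qquad \Psi(\pm s_j)=(1+o(1))\prod_{i\le j}\frac{\lambda_{2i}}{\lambda_{1i}}.$$
The first formula and (29) show that all $\lambda_{1i}$ are positive. All $\lambda_{2i}$ are negative, because $K^2\in\mathcal Z(L^1)$. Thus (28) gives
$$1+K^2\xi(s_j)\longrightarrow(-1)^j\varrho_j,\qquad 1\le j\le n.\tag{30}$$

*2) The limit of the second gain.* The entry $\xi_i(s_j)$ tends to $(-1)^i-(-1)^jf_i^\top\eta_j$ for $i\le j$, and to zero for $i>j$. The limiting matrix is triangular, and it is invertible since $|f_j^\top\eta_j|<1$. By (30), $K^2$ converges to a row $(\kappa_1,\dots,\kappa_n)$. Set
$$\alpha_j=(-1)^j\Big(1+\sum_{i\le j}(-1)^i\kappa_i\Big),\qquad h_j=\Theta_j^{-\top}\sum_{i\le j}\kappa_if_i.$$
Then $\kappa_j=\alpha_{j-1}+\alpha_j$, and (30) becomes $\alpha_j=\varrho_j+\tau_j^\top h_j$. This also holds for $j=0$. Furthermore,
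$$\frac{\det(-A+BK^2)}{\det A}=(-1)^n(1-K^2A^{-1}B)\longrightarrow\alpha_n.\tag{31}$$
It remains to prove $\alpha_n<0$.

Let $\Xi_j=\Theta_{j-1}+\tau_{j-1}f_j^\top=\Theta_j-\tau_jf_j^\top$. The relation $\Theta_j^\top h_j-\Theta_{j-1}^\top h_{j-1}=\kappa_jf_j$ rearranges to $\Xi_j^\top\delta h_j=(\varrho_{j-1}+\varrho_j)f_j$. Consequently,
$$\alpha_n=\varrho_n+\sum_{j=1}^n(\varrho_{j-1}+\varrho_j)\,T_j,\qquad T_j=\begin{bmatrix}-6&1\end{bmatrix}\Xi_j^{-\top}\delta z_j.\tag{32}$$

*3) The three legs.* Write $z_{j-1}=(p,q)$ and $z_j=(p',q')$.

On the first leg, $\Xi_j=\operatorname{diag}(1+pp',1)$. Hence
$$T_j=-6\,\frac{p'-p}{1+pp'}\le-6(\arctan p'-\arctan p).$$
These terms are negative, and their sum is at most $-6\arctan3$.

On the second leg, $\Xi_j$ is upper triangular with diagonal $(10,\,1+qq')$. Hence $T_j=(q'-q)/(1+qq')$. These terms are positive, and their sum is at most $1$.

On the third leg, put $w=3-p$ and $w'=3-p'$. Then
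$$\Xi_j=\begin{bmatrix}1+pp'&6\\p+p'-6&2\end{bmatrix},\qquad T_j=\frac{9(w'-w)}{10+ww'}=\frac9{\sqrt{10}}\tan\Big(\arctan\frac{w'}{\sqrt{10}}-\arctan\frac w{\sqrt{10}}\Big).$$
The tangent is superadditive on $[0,\pi/2)$. So the sum of these positive terms is at most its value for unit steps, namely
$$9\sum_{w=0}^8\frac1{10+w(w+1)}<3.6.$$

The remaining terms vanish. Since $\sqrt2\le\varrho_{j-1}+\varrho_j\le2$ and $\arctan3>1.24$, (32) gives
$$\alpha_n\le1-6\sqrt2\arctan3+2+7.2<0.$$
By (31), $\det(-A+BK^2)<0$ for small $\varepsilon$. Hence $A-BK^2$ has a positive eigenvalue. Remark 3 supplies $Q>0$. $\square$
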